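# Near-Optimal Predictive Consensus of Input-Constrained Linear Multi-agent Systems on Undirected Graphs: The Price of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a distributed protocol can approach the centralized optimum of an input-constrained consensus problem with a prescribed infinite-horizon quadratic cost. The agents are identical, controllable, disturbance-free and in discrete time. The graph is undirected and connected, with bounded weighted degrees. The input sets are convex, of arbitrary sizes and of bounded eccentricity about the origin. Let $\Pi_h$ be the best cost ratio that deterministic protocols with $h$ neighbor exchanges per sampling period can guarantee over all such networks and all initial states. It is shown that 1) if the agents are neutrally stable with an eigenvalue on the unit circle, then $c/\ln^{16}(h+1)\le \Pi_h-1\le C/\ln(h+1)$; 2) for neutrally stable agents, a receding horizon strategy that sends one vector per period already has a ratio bounded independently of the network; 3) if the agents are not neutrally stable, then $\Pi_h=\infty$ for every $h$. For Schur stable agents, $\Pi_h-1$ decays exponentially. The lower bound in 1) uses unequal edge weights and unequal input bounds.

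## I. INTRODUCTION

A consensus protocol for a multi-agent system (MAS) should respect the actuator limits, use only local communication, and perform well. Li, Yan, Shi and Liu [1] approach these requirements by inverse optimality. They construct an index for which a linear protocol is optimal, use it in receding horizon control (RHC), and divide it among the agents. Their distributed strategy is then analyzed through the centralized one. Two questions remain. How much performance is lost when only finitely many exchanges fit into a sampling period? And can the index be prescribed, rather than derived from the protocol?

Earlier work on these questions falls into three groups.

*1) Optimal consensus without constraints.* Even for integrators, the optimal gain for the usual index involves the square root of the Laplacian and requires all-to-all communication [2]. This has motivated inverse optimal designs [3] and suboptimal designs [4], [5]. Accelerated averaging [6] improves the convergence time, but does not address a constrained control cost.

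*2) RHC-based consensus.* Feasibility and convergence are known for many schemes [1], [7], [8]. The recent closed-loop analysis in [8], for example, assumes that a network-wide problem is solved exactly at each update.

*3) Near-optimality of local controllers.* The closest results are those of Shin et al. [9] and Xu, Kar and Qu [10], who prove that the optimality gap decays exponentially with the communication radius. They assume subexponential graph growth, no input constraints, and uniform detectability or strongly convex state costs. The constrained case is left open in [9, Remark 3.11]. A consensus cost also violates detectability as soon as the agents are not Schur stable.

This paper treats the constrained consensus problem without any of these three assumptions. Performance is measured by a competitive ratio, as is done for a different information restriction in [11]. There are three contributions, all under Assumptions 1 and 2 below.

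- For neutrally stable agents, an RHC strategy that sends one vector per period is within a constant factor of the constrained centralized optimum. A second strategy, with $h$ exchanges per period, is within a factor $1+C/\ln(h+1)$. Both guarantees hold from every initial state and are independent of the network size, the spectral gap and the sizes of the input sets.
- For every neutrally stable agent with an eigenvalue on the unit circle, no deterministic protocol guarantees a factor below $1+c/\ln^{16}(h+1)$ on all networks. The exponential decay of [9], [10] therefore fails here, and so does every polynomial decay.
- Neutral stability is necessary and sufficient for a finite ratio. In particular, double integrators admit none.

Section II collects preliminaries, and Section III states the problem and the main theorem. Section IV designs the protocols, and Section V proves the lower bounds. Section VI discusses the conditions, and Section VII concludes.

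*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_P^2=x^{\rm T}Px$, $\mathbb B$ is the closed unit ball, and $a_+=\max\{a,0\}$. Capital letters stack the agents' variables, as in $X_k={\rm col}(x_k^1,\dots,x_k^M)$, and $\mathbf U=(U_0,U_1,\dots)$. The positive constants $c$ and $C$ may change from line to line. They depend only on the data $(A,B,Q,R,\kappa)$ of Section III.

## II. Graph Conventions and Preliminary Results

### A. Graphs

A graph on $M$ nodes has weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$. Distance is counted in hops along edges of positive weight. We normalize the weights by $\sum_j a_{ij}\le1$, so that
$$|Y|_{\mathcal L}^2:=\sum_{i<j}a_{ij}\|y^i-y^j\|^2\le2\|Y\|^2 .$$
Any other degree bound can be absorbed into the state weight of the cost.

### B. Two Auxiliary Results

**Lemma 1.** Let $f\ge0$ be a quadratic function on a Euclidean space with $\alpha I\le\nabla^2f\le\chi\alpha I$, $\alpha>0$, and let $\mathcal Y$ be closed and convex. Started at $y_0\in\mathcal Y$, any $t\ge2\sqrt{\chi/\epsilon}$ iterations of the accelerated projected gradient method give $y_t\in\mathcal Y$ with
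$$f(y_t)\le\min_{\mathcal Y}f+\epsilon f(y_0).$$
Each iteration uses one gradient and one projection.

*Proof.* Let $y^*$ be the minimizer. By [12, Theorem 4.4], $f(y_t)-f(y^*)\le2\chi\alpha\|y_0-y^*\|^2/(t+1)^2$. Strong convexity gives $\alpha\|y_0-y^*\|^2\le2f(y_0)$. ∎

The second result is a weighted Hardy inequality.

**Lemma 2.** For $g_t\ge0$ and $s>0$,
$$\sum_{k\ge0,\ k+1\ge s}\Big(\frac1{k+1}\sum_{t=0}^kg_t\Big)^2\le6\sum_{t\ge0}\min\Big\{1,\sqrt{\tfrac{t+1}s}\Big\}\,g_t^2 .$$

*Proof.* By the Cauchy–Schwarz inequality, $(\sum_{t\le k}g_t)^2\le2\sqrt{k+1}\sum_{t\le k}\sqrt{t+1}\,g_t^2$. Exchange the sums and use $\sum_{k+1\ge s'}(k+1)^{-3/2}\le3/\sqrt{s'}$ with $s'=\max\{s,t+1\}$. ∎

## III. Problem Formulation

Consider $M\ge2$ agents
$$x_{k+1}^i=Ax_k^i+Bu_k^i,\qquad x_k^i\in\mathbb R^n,\quad u_k^i\in\mathcal U_i,\tag{1}$$
and the index
$$J(\mathbf U)=\sum_{k\ge0}\ell(X_k,U_k),\qquad \ell(X,U)=\sum_{i<j}a_{ij}\|x^i-x^j\|_Q^2+\sum_i\|u^i\|_R^2 .\tag{2}$$

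**Assumption 1.** $(A,B)$ is controllable, $Q>0$ and $R>0$.

**Assumption 2.** The graph is undirected, connected and normalized as in Section II. Each $\mathcal U_i$ is compact and convex, and $\rho_i\mathbb B\subseteq\mathcal U_i\subseteq\kappa\rho_i\mathbb B$. The eccentricity bound $\kappa\ge1$ is fixed, while the radii $\rho_i>0$ are arbitrary.

A *network* is a graph together with such sets. An input sequence is *admissible* if it satisfies the constraints in (1). The centralized optimum $J^*$ is the infimum of $J$ over admissible sequences, for the given network and $X_0$.

**Definition 1.** For an integer $h\ge1$, an *$h$-local protocol* assigns an admissible sequence to each network and each $X_0$, such that $u_k^i$ depends on $X_0$ only through the agents within $h(k+1)$ hops of $i$. The *price of locality* $\Pi_h$ is the infimum of all $\Pi$ for which some $h$-local protocol satisfies $J\le\Pi J^*$ for every network and every $X_0$.

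Every deterministic strategy with $h$ neighbor exchanges per period is $h$-local, whatever its memory, message size or nonlinearity. Definition 1 even lets the agents know the entire network, and the lower bounds hold in this generality. In the protocols constructed below, agent $i$ knows only $(A,B,Q,R,\kappa)$, $h$, $\mathcal U_i$, $\rho_i$, its own edge weights and the time.

We call $A$ *neutrally stable* if $\sup_{k\ge0}\|A^k\|<\infty$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every $h\ge1$.

1) If $A$ is Schur stable, then $\Pi_h\le1+Ce^{-ch}$.

2) If $A$ is neutrally stable and has an eigenvalue on the unit circle, then
$$1+\frac c{\ln^{16}(h+1)}\le\Pi_h\le1+\frac C{\ln(h+1)} .$$

3) If $A$ is not neutrally stable, then $\Pi_h=\infty$.

Part 1) is elementary and is proved in Section IV-A. Part 2) consists of Theorems 3 and 4, and part 3) is Theorem 5.

The following lemma turns approximate trajectories into true ones. Fix $K$ with $(A+BK)^n=0$.

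**Lemma 3.** Let a reference satisfy $\tilde x_0^i=x_0^i$ and $\tilde x_{k+1}^i=A\tilde x_k^i+B\tilde u_k^i+d_k^i$. Under the input $u_k^i=\tilde u_k^i+K(x_k^i-\tilde x_k^i)$,
$$\|u_k^i-\tilde u_k^i\|\le C\sup_t\|d_t^i\|,\qquad \sqrt{J(\mathbf U)}\le\Big(\sum_k\ell(\tilde X_k,\tilde U_k)\Big)^{1/2}+C\Big(\sum_k\|D_k\|^2\Big)^{1/2}.$$

*Proof.* With $d_t^i=0$ for $t<0$, we have
$$x_k^i-\tilde x_k^i=-\sum_{l=1}^n(A+BK)^{l-1}d_{k-l}^i.\tag{3}$$
This gives the first bound. The second follows because $(\sum_k\ell)^{1/2}$ is a seminorm and $\ell(X,U)\le C(\|X\|^2+\|U\|^2)$. ∎

## IV. Constrained Consensus for Subsystems with Neutrally Stable Dynamics

### A. Properties of Neutrally Stable Systems

A change of coordinates, which keeps $Q$ positive definite, gives
$$A={\rm diag}(A_o,A_s),\qquad A_o\text{ orthogonal},\qquad\|A_s\|<1 .$$
Write $x={\rm col}(x^o,x^s)$, $B={\rm col}(B_o,B_s)$ and $\beta=\|B\|$. The rotated state $z_k^i=A_o^{-k}x_k^{i,o}$ satisfies
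$$z_{k+1}^i=z_k^i+A_o^{-k-1}B_ou_k^i .\tag{4}$$
The optimum $J^*$ is always finite. To see this, apply Lemma 3 to $\tilde x_k^i=(1-k/T)_+A^kx_0^i$ and $\tilde u_k^i=0$, with $T$ large.

*Proof of Theorem 1, part 1).* If $A$ is Schur stable, $J$ is a quadratic function on the square-summable sequences, with Hessian between $cI$ and $CI$. Moreover, $J(\mathbf 0)\le C|X_0|_{\mathcal L}^2\le CJ^*$. Each step of the ordinary projected gradient method uses one exchange and reduces $J-J^*$ by a fixed factor. Perform $h$ steps from $\mathbf 0$ and apply the result. ∎

With an eigenvalue on the unit circle, the Hessian is unbounded. The idea is then to solve, by time $k$, a problem whose horizon is proportional to $k$. Its condition number is of order $k^2$, so Lemma 1 needs only of order $k$ exchanges.

### B. RHC-Based Strategy with One Exchange per Period

Let $N_j=16^j$ for $j\ge0$, and $Y_{-2}=Y_{-1}=Z_0$.

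**Problem 1.** Given $Y_{j-1}$, minimize
$$\Phi_j(Y)=N_j|Y|_{\mathcal L}^2+\frac{\|Y-Y_{j-1}\|^2}{N_j}\quad\text{subject to}\quad\|y^i-y_{j-1}^i\|\le3\beta\kappa\rho_iN_j\ \text{ for all }i.$$

The second term is the effort of a constant-velocity move over the horizon $N_j$, and the first is a terminal cost.

Divide time into consecutive epochs $j=0,1,\dots$ of lengths $\vartheta N_j$, where the integer $\vartheta\ge70$ is fixed below. During epoch $j$ the agents do two things.

1) They run $70N_j$ iterations of Lemma 1 on Problem 1, one per period, starting at $Y_{j-1}$. The result is $Y_j$.

2) They move a reference $\tilde Z_k$ at constant velocity from $Y_{j-2}$ to $Y_{j-1}$, and apply
$$\hat u_k^i=K(x_k^i-\tilde x_k^i),\qquad\tilde x_k^i={\rm col}(A_o^k\tilde z_k^i,\ A_s^kx_0^{i,s}).$$

Each agent broadcasts at most one vector of dimension at most $n$ per period, and stores a fixed number of vectors.

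**Theorem 2.** Let Assumptions 1 and 2 hold and let $A$ be neutrally stable. There is a $\vartheta$, depending only on $(A,B,\kappa)$, such that for every network and every $X_0$,
$$\|\hat u_k^i\|\le\rho_i/2,\qquad J(\hat{\mathbf U})\le CJ^* .$$
Moreover, there is an $x^\infty$ with $x_k^i-A^kx^\infty\to0$ for all $i$.

*Proof. Feasibility.* In Lemma 3 we have $\tilde u_k^i=0$ and $\|d_k^i\|=\|\tilde z_{k+1}^i-\tilde z_k^i\|\le3\beta\kappa\rho_i/\vartheta$. A large $\vartheta$ therefore gives $\|\hat u_k^i\|\le\rho_i/2$.

*Cost.* Put $\phi_j=\Phi_j(Y_j)^{1/2}$ and $\phi_{-2}=\phi_{-1}=|Z_0|_{\mathcal L}/4$. Then $\Phi_j(Y_{j-1})\le16\phi_{j-1}^2$. Lemma 1 applies with $\chi=3N_j^2$ and $\epsilon=1/400$, so
$$\phi_j^2\le\min\Phi_j+\phi_{j-1}^2/25 .\tag{5}$$

Take any admissible $\mathbf U$ of finite cost, with rotated states $Z_k$, and define
$$\psi_j^2=\min_{N_j\le k<2N_j}\Big\{N_j|Z_k|_{\mathcal L}^2+\frac{\|Z_k-Z_0\|^2}{N_j}\Big\}.$$
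Bound each minimum by the average. Then (4) and Lemma 2 with $s=1$ give
$$\sum_j\psi_j^2\le\sum_{k\ge1}\Big(|Z_k|_{\mathcal L}^2+\frac{4\|Z_k-Z_0\|^2}{k^2}\Big)\le CJ(\mathbf U).$$

For $N_j\le k<2N_j$, the point $Z_k$ is feasible in Problem 1, because
$$\|z_k^i-y_{j-1}^i\|\le\beta\kappa\rho_i\Big(2N_j+3\sum_{l=0}^{j-1}N_l\Big)\le3\beta\kappa\rho_iN_j .$$
Also $\|Y_{j-1}-Z_0\|\le\sum_{l=0}^{j-1}4^l\phi_l$. By (5) and the triangle inequality,
$$\phi_j\le\psi_j+\sum_{l=0}^{j-1}4^{l-j}\phi_l+\frac{\phi_{j-1}}5 .$$
The convolution coefficients sum to at most $1/3+1/5<1$. Young's inequality on finite initial segments, together with $\phi_{-1}^2\le CJ(\mathbf U)$, gives $\sum_j\phi_j^2\le CJ(\mathbf U)$.

Over epoch $j$,
$$\sum_k\big(|\tilde Z_k|_{\mathcal L}^2+\|D_k\|^2\big)\le\vartheta N_j\big(|Y_{j-1}|_{\mathcal L}^2+|Y_{j-2}|_{\mathcal L}^2\big)+\frac{\|Y_{j-1}-Y_{j-2}\|^2}{\vartheta N_j}\le C(\phi_{j-1}^2+\phi_{j-2}^2).$$
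The stable part of the reference contributes at most $C|X_0|_{\mathcal L}^2\le CJ(\mathbf U)$ in total. Lemma 3 now yields $J(\hat{\mathbf U})\le CJ(\mathbf U)$, and we take the infimum over $\mathbf U$.

*Convergence.* Fix the network. Let $\bar Y_{j-1}$ be the projection of $Y_{j-1}$ onto the consensus subspace. For $j\ge1$,
$$\|Y_{j-1}-\bar Y_{j-1}\|^2\le\frac{\phi_{j-1}^2}{\lambda_2(\mathcal L)N_{j-1}}.$$
Thus $\bar Y_{j-1}$ is feasible for large $j$, and (5) gives $\phi_j^2\le(1/25+o(1))\phi_{j-1}^2$. The increments $\|Y_j-Y_{j-1}\|\le4^j\phi_j$ are therefore summable, and $Y_j$ converges to a consensus vector. Since $D_k\to0$, the last claim follows from (3). ∎

The comparison with the $\psi_j$ follows the idea behind the equivalence of the trace method and the $K$-method in real interpolation [13].

### C. Near-Optimal Strategy with Several Exchanges per Period

To bring the ratio close to one, we compute plans of increasing horizon and blend them slowly in logarithmic time. Averaging of overlapping plans is used in online optimization [14]. Here the blending requires a correction that may violate the constraints, and the margin $\rho_i/2$ of Theorem 2 is used to absorb it.

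Let $h$ be large, $q=\lfloor h^{1/3}\rfloor\ge4$, $\eta=1/\ln q$ and $H_j=q^{j+1}-1$ for $j\ge0$. For $0\le k<H_j$, define
$$\theta_j(k)=\big(1-|\log_q(k+1)-j|\big)_+,\qquad\nu_j(k)=\min\Big\{1,\sqrt{(k+1)/q^{j-1}}\Big\}.$$
Set both to zero for $k\ge H_j$. For every $k$,
$$\sum_j\theta_j(k)=1,\qquad\theta_j(k)\le\nu_j(k)\le1,\qquad\sum_j\nu_j(k)\le2+\sum_{l\ge0}q^{-l/2}\le4 .\tag{6}$$

**Problem 2.** Subject to (1) with initial state $X_0$, minimize
$$F_j(\mathbf U)=\sum_{k<H_j}\big(\theta_j(k)+\eta\nu_j(k)\big)\,\ell(X_k,U_k).$$

The strategy has three steps.

1) For $j=0,1,\dots$ in turn, the agents obtain the first $H_j$ inputs of $\hat{\mathbf U}$ by simulation. From this starting point they apply Lemma 1 to Problem 2, with $\epsilon=\eta$ and the norm $\|\mathbf U\|_j^2=\sum_k\nu_j(k)\|U_k\|^2$. The resulting plan is $\mathbf U^{(j)}$, with states $X_k^{(j)}$.

2) They form $\tilde X_k=\sum_j\theta_j(k)X_k^{(j)}$ and $\tilde U_k=\sum_j\theta_j(k)U_k^{(j)}$. Each agent computes on its own model the input $\check u_k^i$ that Lemma 3 associates with this reference.

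3) They apply $u_k^i=(1-\delta)\check u_k^i+\delta\hat u_k^i$, where $\delta=O(\eta)$ is fixed in the proof.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $A$ be neutrally stable. There is an $h_0$, depending only on $(A,B,Q,R,\kappa)$, such that for $h\ge h_0$ this strategy needs at most $h$ exchanges per period. For every network and every $X_0$, it is admissible, reaches consensus, and satisfies $J\le(1+C/\ln h)J^*$. Consequently, $\Pi_h\le1+C/\ln(h+1)$ for all $h\ge1$.

*Proof. Communication.* For $k<H_j$ we have $1/\nu_j(k)\le\sqrt{H_j/(k+1)}$, so $\sum_{k<H_j}1/\nu_j(k)\le2H_j$. The response from a zero initial state therefore satisfies
$$\|X_k\|^2\le\beta^2\Big(\sum_{t<k}\|U_t\|\Big)^2\le2\beta^2H_j\|\mathbf U\|_j^2 .$$
Hence the quadratic part of $F_j$ lies between $c\eta\|\mathbf U\|_j^2$ and $CH_j^2\|\mathbf U\|_j^2$, and Lemma 1 needs at most $CH_j/\eta$ iterations. A gradient takes one exchange of predicted trajectories. The projection acts separately on each $u_k^i$.

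Plans $0,\dots,j+1$, including their starting points, thus take at most $Cq^{j+2}\ln q$ exchanges. This is at most $hq^j$ when $h_0$ is large. At times with $q^j\le k+1<q^{j+1}$ only plans $j$ and $j+1$ are blended, so both are ready.

*Cost of the plans.* Define
$$\Sigma_1=\sum_{j,k}\theta_j(k)\,\ell(X_k^{(j)},U_k^{(j)}),\qquad\Sigma_2=\eta\sum_{j,k}\nu_j(k)\,\ell(X_k^{(j)},U_k^{(j)}).$$
For any admissible $\mathbf U$, Lemma 1 and (6) give
$$\Sigma_1+\Sigma_2\le\sum_j\big(F_j(\mathbf U)+\eta F_j(\hat{\mathbf U})\big)\le(1+4\eta)\big(J(\mathbf U)+\eta J(\hat{\mathbf U})\big).$$
By Theorem 2,
$$\Sigma_1+\Sigma_2\le(1+C\eta)J^* .\tag{7}$$

*Cost of blending.* For $q^j\le k+1<q^{j+1}$, the defect of the reference is
$$D_k=\log_q\Big(\frac{k+2}{k+1}\Big)\big(X_{k+1}^{(j+1)}-X_{k+1}^{(j)}\big).$$
The two plans have the same initial state and $\|A\|\le1$, so
$$\|D_k\|\le\frac{\eta\beta}{k+1}\sum_{t\le k}\big(\|U_t^{(j)}\|+\|U_t^{(j+1)}\|\big),\qquad\|d_k^i\|\le2\eta\beta\kappa\rho_i .\tag{8}$$
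Plan $j$ enters these bounds only when $q^{j-1}\le k+1<q^{j+1}$. Lemma 2 with $s=q^{j-1}$ gives
$$\sum_k\|D_k\|^2\le12\beta^2\eta^2\sum_j\|\mathbf U^{(j)}\|_j^2\le C\eta\Sigma_2 .$$
By convexity, $\sum_k\ell(\tilde X_k,\tilde U_k)\le\Sigma_1$. Lemma 3, the Cauchy–Schwarz inequality and (7) now yield
$$J(\check{\mathbf U})\le\big(\sqrt{\Sigma_1}+\sqrt{C\eta\Sigma_2}\big)^2\le(1+C\eta)(\Sigma_1+\Sigma_2)\le(1+C\eta)J^* .$$

*Constraints.* Convexity gives $\tilde u_k^i\in\mathcal U_i$. Lemma 3 and (8) give $\|\check u_k^i-\tilde u_k^i\|\le C_1\eta\rho_i$, where $C_1$ depends only on the data. Set $\delta=2C_1\eta$, which is at most one for large $h_0$. Then
$$u_k^i=(1-\delta)\tilde u_k^i+\delta\Big[\hat u_k^i+\frac{1-\delta}\delta(\check u_k^i-\tilde u_k^i)\Big].$$
The bracket has norm at most $\rho_i$, so $u_k^i\in\mathcal U_i$.

Finally, convexity of $J$ gives
$$J\le(1-\delta)J(\check{\mathbf U})+\delta J(\hat{\mathbf U})\le(1+C\eta)J^*.$$
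A finite cost on a connected graph implies consensus. For $h<h_0$, the bound on $\Pi_h$ follows from Theorem 2. ∎

## V. Performance Limits for Subsystems with General Dynamics

### A. A Scalar Network with Saturation

The lower bound rests on the following mechanism. Two agents that move at full speed in opposite directions cannot shift their mean. Any such shift must be made before they saturate. We chain pairs whose saturation intervals overlap, so that an early decision of the first pair binds all the others. The correct decision depends on the state of the node at the far end.

Fix integers $p\ge2$ and $r\ge4$, and set $s_l=r^l$, $\gamma=r^{-2}$ and $T=2s_{p+2}$. Each node $i$ has a speed limit $V_i$. A *motion* is a family of Lipschitz functions $\xi^i:[0,T]\to\mathbb R$ with prescribed initial values and $|\dot\xi^i|\le V_i$. For edge weights $w_{ij}\ge0$, its *energy* is
$$E=\int_0^T\sum_{i<j}w_{ij}(\xi^i-\xi^j)^2\,d\tau .$$

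A *pair* $(\mu,y)$ consists of two nodes with states $\mu\pm y$ and a common limit $V$. Its constraint is $|\dot\mu|+|\dot y|\le V$. The network has the following nodes:

- for each $l=1,\dots,p$, a *port* pair $(\mu_l,y_l)$ with limit $1/s_l$;
- for each $l=1,\dots,p$, two *driver* pairs $(\mu_l',y_l')$ and $(\mu_l'',y_l'')$ with limit $r^2/s_l$;
- a *relay* with state $\mu_{p+1}$ and limit $1$, and an *anchor* with state $\zeta$ and limit $1/T$.

The weights are chosen so that the integrand of $E$ is
$$\sum_{l=1}^p\Big[\frac2{s_l}(P_l+G_l)+\frac{(\mu_l-\mu_{l+1})^2}{s_{l+1}}\Big]+\frac{(\mu_{p+1}-\zeta)^2}{8s_{p+1}},\tag{9}$$
where
$$P_l=(y_l+\gamma y_l'-\gamma y_l'')^2+\gamma (y_l')^2+\gamma (y_l'')^2,$$
$$G_l=\gamma(\mu_l-\mu_l')^2+\gamma(\mu_l-\mu_l'')^2+\gamma^2(\mu_l'-\mu_l'')^2 .$$

To see that (9) comes from nonnegative weights, we use the doubling device of Gremban [15]. Edges contribute as follows.

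| Edges | Weight of each | Contribution |
|---|---|---|
| Two parallel edges between pairs | $w/2$ | $w[(\mu-\mu')^2+(y-y')^2]$ |
| Two crossed edges between pairs | $w/2$ | $w[(\mu-\mu')^2+(y+y')^2]$ |
| All four edges between pairs | $w/4$ | $w[(\mu-\mu')^2+y^2+(y')^2]$ |
| Both edges from a pair to a node $\mu'$ | $w/2$ | $w[(\mu-\mu')^2+y^2]$ |
| The edge inside a pair | $w/4$ | $wy^2$ |

Now
$$P_l=(1-2\gamma)y_l^2+\gamma(y_l+y_l')^2+\gamma(y_l-y_l'')^2+\gamma^2(y_l'-y_l'')^2 .$$
Crossed and parallel edges produce the last three terms together with $G_l$. The third and fourth rows produce the terms $(\mu_l-\mu_{l+1})^2/s_{l+1}$, and add at most $(1+1/r)y_l^2/s_l$ at port $l$. Since $1+1/r\le2(1-2\gamma)$, an edge inside the port supplies the remainder. The last term of (9) is a single edge.

Define
$$\bar y_l'=\frac{r^2}{s_l}(s_l-\tau)_+,\qquad\bar y_l''=\frac{r^2}{s_l}(s_{l+2}-\tau)_+,\qquad\bar y_l=\gamma(\bar y_l''-\bar y_l').$$
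Thus $\bar y_l$ is constant on $[0,s_l]$ and decreases at the full speed $1/s_l$ on $[s_l,s_{l+2}]$. At $\tau=0$, every $y$-variable equals its barred value, every $\mu$-variable is zero, and $\zeta=\sigma\in\{-1,1\}$. Put
$$E_0=\sum_{l=1}^p\frac{2\gamma}{s_l}\int_0^T\big((\bar y_l')^2+(\bar y_l'')^2\big)\,d\tau\le4pr^8 .$$

**Lemma 4.** For either value of $\sigma$, the following hold.

1) There is a piecewise linear motion with integer breakpoints and $E\le E_0+10p$ that ends with all states equal to $\sigma$. In this motion, $\zeta\equiv\sigma$ and $\mu_{p+1}=\sigma\min\{1,\tau/s_{p+1}\}$.

2) Every motion with $|\mu_1(s_2)-\sigma|\ge1$ has $E\ge E_0+r/(400p)$.

*Proof of Part 1).* Let the $y$-variables follow their barred values. Set $\zeta=\sigma$ and $\mu_l=\sigma\min\{1,\tau/s_l\}$ for $l\le p+1$. Let $\mu_l'=\mu_l''$ move linearly from $0$ to $\sigma$ during $[s_{l+2},2s_{l+2}]$. All speed limits hold.

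The terms $P_l$ contribute $E_0$. Each $G_l$ contributes at most $8$, each term $(\mu_l-\mu_{l+1})^2/s_{l+1}$ at most $1$, and the anchor edge at most $1/8$.

*Proof of Part 2).* Let $e_l,e_l',e_l''$ be the deviations of $y_l,y_l',y_l''$ from their barred values. The speed limit forces $e_l'\ge0$ while $\bar y_l'>0$. Hence $(y_l')^2\ge(\bar y_l')^2+(e_l')^2$ at all times, and the same holds for $y_l''$. By the Cauchy–Schwarz inequality,
$$P_l-\gamma\big((\bar y_l')^2+(\bar y_l'')^2\big)\ge(e_l+\gamma e_l'-\gamma e_l'')^2+\gamma (e_l')^2+\gamma (e_l'')^2\ge\frac{e_l^2}{1+2\gamma}.$$
Therefore $E-E_0\ge\int_0^T\psi\,d\tau$, where
$$\psi=\sum_{l=1}^p\Big[\frac{e_l^2}{s_l}+\frac{(\mu_l-\mu_{l+1})^2}{s_{l+1}}\Big]+\frac{(\mu_{p+1}-\zeta)^2}{8s_{p+1}} .$$

For $l=1,\dots,p+1$, let $\tau_l$ minimize $\psi$ on $[s_{l+1}/2,s_{l+1}]$, and put $\epsilon_l=\sqrt{s_l\psi(\tau_l)}$. These intervals are disjoint, so
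$$\sum_l\epsilon_l^2\le2(E-E_0)/r .\tag{10}$$

Let $l\le p$. On $[\tau_l,\tau_{l+1}]\subseteq[s_l,s_{l+2}]$, the port constraint gives $|\dot\mu_l|\le1/s_l+\dot y_l=\dot e_l$. The total variation of $\mu_l$ on this interval is thus at most
$$|e_l(\tau_l)|+|e_l(\tau_{l+1})|\le\epsilon_l+\epsilon_{l+1}.$$
At $\tau_{l+1}$ we have $|\mu_l-\mu_{l+1}|\le\epsilon_{l+1}$. At $\tau_{p+1}\le T/2$ we have $|\mu_{p+1}-\zeta|\le3\epsilon_{p+1}$ and $|\zeta-\sigma|\le1/2$. Since $s_2\in[\tau_1,\tau_2]$, these bounds combine to give
$$1\le|\mu_1(s_2)-\sigma|\le\frac12+5\sum_{l=1}^{p+1}\epsilon_l .$$
Hence $\sum_l\epsilon_l^2\ge1/(100(p+1))\ge1/(200p)$, and (10) completes the proof. ∎

### B. Subsystems with Eigenvalues on the Unit Circle

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $A$ be neutrally stable with an eigenvalue on the unit circle. Then $\Pi_h\ge1+c/\ln^{16}(h+1)$. The bound already holds for networks whose input sets are balls with agent-dependent radii.

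*Proof.* We reproduce the scalar network on a slow time scale, using the coordinates of Section IV-A.

*Step 1: Averaging.* The powers of $A_o$ are equidistributed in their closure, which is a compact group with normalized Haar measure $dg$ [16, Ch. 4]. That is, $\frac1d\sum_{k<d}f(A_o^k)\to\int f\,dg$ for every continuous $f$.

Let $Q_o$ be the leading block of $Q$. The matrix $\bar Q=\int g^{\rm T}Q_og\,dg$ is positive definite and satisfies $A_o^{\rm T}\bar QA_o=\bar Q$. Replacing $x^o$ by $\bar Q^{1/2}x^o$ keeps $A_o$ orthogonal and makes $\bar Q=I$.

Choose a unit vector $v$ maximizing $\int\|B_o^{\rm T}gv\|\,dg$, and call the maximum $\varphi$. It is positive because $B_o\ne0$. Choose unit vectors $\omega_k$ with $\omega_k^{\rm T}B_o^{\rm T}A_o^{k+1}v=\|B_o^{\rm T}A_o^{k+1}v\|$. Then
$$\frac1d\sum_{k<d}A_o^{-k-1}B_o\omega_k\to\varphi v .\tag{11}$$
Indeed, any limit point has inner product $\varphi$ with $v$, and inner product at most $\varphi$ with every unit vector.

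*Step 2: The networks.* Set
$$c_0=1+2\|R\|/\varphi^2,\qquad p=2+\lceil\ln h\rceil,\qquad r=400p\lceil11p+c_0\rceil,\qquad S=s_{p+1}.$$
Then $S=r^{p-1}s_2\ge hs_2$. Let $b$ be a large integer. All limits below are for $b\to\infty$ with $h,p,r$ fixed.

Each scalar node becomes a *core* agent with
$$x_0^i={\rm col}(\xi^i(0)v,0),\qquad\mathcal U_i=\frac{V_i}{\varphi b}\mathbb B,$$
and each weight $w_{ij}$ becomes $w_{ij}/b$. The relay–anchor edge, however, is replaced by a path of $2Sb$ edges of weight $1/4$. The $j$th interior agent of the path, counted from the relay, has the relay's input set. Its initial state is $\pi_jx_0^{\rm anc}$, where $\pi_j=(j/(Sb)-1)_+$. Assumption 2 holds for large $b$.

Under admissible inputs, a core agent has $x_k^{i,s}=O(1/b)$, and its rotated state has increments $O(1/b)$. Suppose that $z^i_{\lfloor\tau b\rfloor}\to z^i(\tau)$ uniformly on $[0,T]$ for all core agents. Approximating the limits by step functions and using $\bar Q=I$ gives
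$$\frac1b\sum_{k<Tb}\|x_k^i-x_k^j\|_Q^2\to\int_0^T\|z^i-z^j\|^2\,d\tau .\tag{12}$$

*Step 3: The centralized cost.* Take the motion of Lemma 4, part 1). For $k<Tb$, give the core agents the admissible inputs
$$u_k^i=\dot\xi^i(k/b)\,\omega_k/(\varphi b),$$
using right derivatives. By (4) and (11), $z^i_{\lfloor\tau b\rfloor}\to\xi^i(\tau)v$ uniformly.

The anchor applies zero input throughout. Give the $j$th path agent the input $(1-\pi_j)u_k^{\rm rel}$, so that its state is $(1-\pi_j)x_k^{\rm rel}+\pi_jx_k^{\rm anc}$. The state cost of the path at time $k$ is then $\|x_k^{\rm rel}-x_k^{\rm anc}\|_Q^2/(4Sb)$, twice that of the edge it replaces. By (12), the state cost before time $Tb$ has limit at most $E_0+10p+1/8$.

The effort of the core is $O(1/b)$. The relay acts for $Sb$ steps, so the effort of the path is at most
$$2Sb\cdot Sb\cdot\frac{\|R\|}{(\varphi Sb)^2}=\frac{2\|R\|}{\varphi^2}.$$

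At time $Tb$, each core agent differs from the anchor by some $\Delta^i=o(1)$. Apply Lemma 3 from that time on, with reference states $x_{Tb+k}^{\rm anc}+(1-k/b)_+A^k\Delta^i$ and zero reference inputs. Keep the same rule on the path. The inputs are $o(1/b)$, hence admissible, and by (3) exact consensus is reached within $b+n$ steps. Each of these steps costs $o(1/b)$. Thus, for both values of $\sigma$,
$$\limsup_{b\to\infty}J^*\le E_0+10p+c_0 .\tag{13}$$

*Step 4: The cost of a local protocol.* Let an $h$-local protocol guarantee $J\le\Pi J^*$. The initial states for $\sigma=1$ and $\sigma=-1$ differ only at agents more than $Sb\ge hs_2b$ hops from port 1. The states of port 1 at time $s_2b$ are therefore the same in both cases.

By the Arzelà–Ascoli theorem, along a subsequence the rotated core states converge uniformly to limits $z^i(\tau)$, for both values of $\sigma$. Put $\xi^i=v^{\rm T}z^i$. For $\tau<\tau'$, (4) gives
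$$|\xi^i(\tau')-\xi^i(\tau)|\le\lim_{b\to\infty}\frac{V_i}{\varphi b}\sum_{\tau b\le k<\tau'b}\|B_o^{\rm T}A_o^{k+1}v\|=V_i(\tau'-\tau).$$
So $\xi$ is a motion, and $\mu_1(s_2)$ does not depend on $\sigma$. Choose $\sigma$ with $|\mu_1(s_2)-\sigma|\ge1$.

By the Cauchy–Schwarz inequality, the state cost of the path at time $k$ is at least $\|x_k^{\rm rel}-x_k^{\rm anc}\|_Q^2/(8Sb)$, which is the cost of the replaced edge. Along the subsequence, (12) and Lemma 4, part 2), therefore give
$$\liminf J\ge E\ge E_0+\frac r{400p}\ge E_0+11p+c_0 .$$
Comparing with (13),
$$\Pi\ge1+\frac p{E_0+10p+c_0}\ge1+\frac1{5r^8}.$$
Since $r\le C\ln^2(h+1)$, the theorem follows. ∎

### C. Subsystems That Are Not Neutrally Stable

**Theorem 5.** Let Assumptions 1 and 2 hold. If $A$ is not neutrally stable, then $\Pi_h=\infty$ for every $h$. This already holds on paths with equal weights and a common input set.

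*Proof.* The matrix $A$ has an eigenvalue outside the unit circle or a nontrivial Jordan block on it. The real Jordan form gives a vector $v$ with $\|A^kv\|\ge ck$ for all $k\ge1$.

Take a path of $2N$ agents with weights $1/2$. Let $x_0^i=0$ for $i\le N$, and $x_0^i=\epsilon v$ for $i>N$. For small $\epsilon>0$, the input $u_k^i=Kx_k^i$ is admissible and brings all states to zero in $n$ steps. Hence $J^*\le CN\epsilon^2$.

A protocol with a finite ratio applies zero input whenever all initial states coincide, because then $J^*=0$. Let $1\le k\le(N-1)/h$. Before time $k$, neither agent $N-hk$ nor agent $N+1+hk$ can distinguish $X_0$ from such a state. Both apply zero input, so their states at time $k$ differ by $\epsilon A^kv$. They are joined by $2hk+1$ edges, and the Cauchy–Schwarz inequality gives
$$\ell(X_k,U_k)\ge\frac{\epsilon^2\|A^kv\|_Q^2}{2(2hk+1)}\ge\frac{c\epsilon^2k}h .$$
Summing over $k$ gives $J/J^*\ge cN/h^3$ for $N>2h$, which is unbounded in $N$. ∎

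## VI. Discussions on Design Conditions

### A. Cost Function and Protocol Structure

The ratio of the conventional protocol $U_k=-g\mathcal LX_k$ is not bounded, even if the gain $g$ is tuned to the graph. Take $A=B=Q=R=1$ on a path with weights $1/2$, where consensus requires $0<g<2$. Let $X_0$ be a small eigenvector for $\lambda_2(\mathcal L)=O(M^{-2})$. The protocol costs at least $\|X_0\|^2/(2g)\ge\|X_0\|^2/4$. The input $U_k=-\sqrt{\lambda_2}\,X_k$ costs at most $2\sqrt{\lambda_2}\,\|X_0\|^2$. The ratio therefore grows at least linearly in $M$, whereas it is bounded in Theorem 2.

Theorem 5 gives a reason for adapting the index to the protocol, as in [1] and [3]. Beyond neutral stability, no local protocol stays within a fixed factor of the optimum of (2) on all networks. The lower bounds here concern (2), and are not claimed for the indices of [1].

### B. Communication and Remaining Gaps

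In case 2) of Theorem 1, the number of exchanges per period needed to guarantee a factor $1+\epsilon$ lies between $\exp(c\epsilon^{-1/16})$ and $\exp(C/\epsilon)$ for small $\epsilon$. The exact exponent is not determined. Theorem 4 uses unequal weights and radii, so a faster rate for identical input sets remains possible.

Both strategies assume a common clock and no disturbances, and their constants have not been optimized. The strategy of Theorem 2 has fixed message dimension and plans from the predicted state. That of Theorem 3 plans from $X_0$, and its messages grow with the horizon.

## VII. CONCLUSIONS

Under Assumptions 1 and 2, input-constrained consensus can be distributed with a cost ratio independent of the network exactly when the agents are neutrally stable. One exchange per period then gives a constant ratio, and more exchanges bring it arbitrarily close to one. The worst-case gap decays exponentially for Schur stable agents. For every other neutrally stable agent, it lies between two negative powers of the logarithm of the number of exchanges.
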